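\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Globally Optimal Risk-Averse Constrained Reinforcement Learning\\
with Tight Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

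\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) with optimized certainty equivalents (OCEs) in the objective and constraints can be approached by calling a risk-neutral solver repeatedly. Lee et al.\ (2025) showed that, under a smoothness assumption, $\cO(\epsilon^{-8})$ calls yield an approximately stationary point. We determine the cost of reaching a \emph{global} solution, with no smoothness or constraint qualification. To each OCE we attach a covering number. For any fixed collection of OCEs, the product of these numbers is the necessary and sufficient number of calls, up to logarithmic factors. Each CVaR contributes a factor $\epsilon^{-1}$, each mean--variance term $\epsilon^{-1/2}$, and each entropic risk a factor of one. With an expected-reward objective and $k$ CVaR constraints, our algorithm uses $\tO(\epsilon^{-k})$ calls and $\tO(\epsilon^{-k-2})$ trajectories, and both exponents are optimal. Under the original assumptions and stationarity criterion, we bring the exponent below $2$ for calls and below $6$ for trajectories, for every number of constraints. We also show that full strong duality fails, which answers a question of Lee et al.
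\end{abstract}

\section{Introduction}

An agent that pursues a goal under safety requirements is commonly modeled by constrained RL. When rare bad outcomes matter, the expectations in this model are replaced by risk measures. Lee et al.~\cite{lee}, building on Bonetti et al.~\cite{bonetti}, apply OCEs to the per-stage reward under the occupancy measure. An OCE is a maximum of expectations over a scalar threshold. Once the thresholds and Lagrange multipliers are fixed, what remains is an ordinary RL problem that any solver can handle.

Their main result \cite[Theorem 3.12]{lee} states that stochastic gradient descent--ascent on the thresholds and multipliers reaches an $\epsilon$-stationary point, up to an error caused by the solver, in $\cO(\epsilon^{-8})$ iterations. Each iteration solves an RL problem. Stationarity does not make the returned policy feasible or near-optimal. The result also assumes a smooth dual function, whereas in a finite Markov decision process (MDP) this function is piecewise affine in the multipliers. We ask how many calls and trajectories it takes to solve the constrained problem itself.

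\paragraph{Stochastic Minimax Optimization}
The analysis in \cite{lee} extends that of Lin et al.~\cite{lin}. For smooth nonconvex--concave problems, the dimension-free rate has been improved to order $\epsilon^{-6}$ with stochastic gradients \cite{rafique,sapd} and to $\tO(\epsilon^{-3})$ with exact gradients \cite{thek}. Wu et al.~\cite{wu} recently proved matching lower bounds for zero-respecting algorithms in high dimension. All of these results concern stationary points.

\paragraph{Global Methods for Risk-Averse RL}
Searching over thresholds is a known route to global optimality. Xia and Ma~\cite{xia} use it for unconstrained mean--variance MDPs, Wang et al.~\cite{wang} for an OCE of the return, and Kim et al.~\cite{kim} for spectral risk constraints on returns. K\v{r}et\'insk\'y and Meggendorfer~\cite{km} study CVaR constraints in known finite MDPs and prove NP-hardness in the multidimensional case. For risk-neutral constraints, Gladin et al.~\cite{gladin} update the multipliers by cutting planes. We know of no earlier lower bound on the black-box cost of OCE constraints.

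\paragraph{Contributions}
Let $k$ be the number of risk-averse terms among the objective and the $m$ constraints.
\begin{itemize}[noitemsep]
\item We define a quantity $\cN(\epsilon)$ that depends only on the utilities and constraint levels. A globally near-optimal, nearly feasible policy can be found with $\tO((m+1)\cN(\epsilon))$ calls to an inexact solver and $\tO(\epsilon^{-2})$ trajectories per call (Theorem~\ref{thm:main}).
\item For every choice of OCEs and levels, $\cN(\epsilon)$ calls are necessary up to logarithms, even if the solver is exact and accepts arbitrary rewards (Theorem~\ref{thm:calls}). We also bound the number of trajectories from below (Theorem~\ref{thm:traj}).
\item We estimate $\cN(\epsilon)$ from the second differences of the utilities. Among strictly risk-averse OCEs, entropic risk is free and every other one costs at least $\epsilon^{-1/2}$ (Theorem~\ref{thm:cover}).
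\item Under the hypotheses of \cite[Theorem 3.12]{lee}, its stationarity guarantee is attained with $\tO(\epsilon^{-2+4/(k+4)})$ calls and $\tO(\epsilon^{-6+4/(k+4)})$ trajectories (Theorem~\ref{thm:stat}).
\end{itemize}
Our algorithm combines threshold search with the accuracy certificates of Nemirovski et al.~\cite{nor}. The main new content is the identification of $\cN(\epsilon)$ and the proof that no black-box method does better. Table~\ref{tab:compare} compares the guarantees.

\begin{table}[t]
\centering\small
\caption{Dependence on $\epsilon$, omitting logarithms. In the first three rows $\epsilon$ bounds a gradient norm. In the last two it bounds suboptimality and constraint violation.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}llccc@{}}
\toprule
Result & Guarantee & Smooth dual & Solver calls & Trajectories\\
\midrule
Lee et al.~\cite{lee} & stationary & required & $\epsilon^{-8}$ & $\epsilon^{-8}$\\
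\cite{rafique,sapd}, with an exact solver & stationary & required & $\epsilon^{-6}$ & $\epsilon^{-6}$\\
Theorem~\ref{thm:stat} & stationary & required & $\epsilon^{-2+4/(k+4)}$ & $\epsilon^{-6+4/(k+4)}$\\
\midrule
Theorem~\ref{thm:main} & global & no & $\cN(\epsilon)$ & $\cN(\epsilon)\epsilon^{-2}$\\
\quad mean objective, one CVaR constraint & global & no & $\epsilon^{-1}$ & $\epsilon^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$. Norms are Euclidean. The symbols $\tO$ and $\widetilde\Theta$ hide powers of logarithms of the accuracy, the failure probability and the problem parameters.

\subsection{Risk Measures}

A \emph{utility} is a concave nondecreasing function $g:\R\to\R$ with $g(0)=0$ and $g(u)\le u$. It is \emph{strict} if $g(u)<u$ for all $u\ne0$. The OCE \cite{bt} of a random variable $X$ with values in $[0,1]$ is
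\[
\rho(X)=\max_{t\in\R}h(X,t),\qquad h(X,t)=t+\E\,g(X-t).
\]
The utility $g(u)=u$ gives the mean, $\min\{u,0\}/\beta$ with $\beta\in(0,1)$ gives the lower-tail CVaR, and the \emph{exponential} utility $(1-e^{-\theta u})/\theta$ with $\theta>0$ gives the entropic risk.

The function $h(X,\cdot)$ is concave, nondecreasing on $(-\infty,0]$ and nonincreasing on $[1,\infty)$. Hence it has a maximizer in $[0,1]$, and $\rho(X)\in[0,1]$. Let $B\ge1$ be a Lipschitz constant on $[-1,1]$ for all utilities under consideration. For $x,t\in[0,1]$, the quantity $t+g(x-t)$ lies in $[1-B,1]$, is nondecreasing in $x$, and is $B$-Lipschitz in $t$.

\subsection{Risk-Neutral RL}

Consider an MDP with discount $\gamma\in(0,1)$ and any policy class $\Pi$, parametrized or not. The occupancy measure $\nu^\pi$ is the law of $(s_\tau,a_\tau)$ at an independent time with $\Pr(\tau=j)=(1-\gamma)\gamma^j$. One trajectory therefore gives one sample from $\nu^\pi$. A \emph{mixture} draws one of finitely many policies at time zero and follows it. The occupancy measures of mixtures form the convex hull $\cR$ of $\{\nu^\pi:\pi\in\Pi\}$.

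\section{Main Results (Global Risk Constrained Learning)}

\subsection{Problem Description}

We are given rewards $r_0,\dots,r_m$ with values in $[0,1]$, utilities $g_0,\dots,g_m$, and levels $c_1,\dots,c_m\in[0,1]$. Let $I$ be the set of indices for which $g_i$ is not the identity, and assume $k=|I|\ge1$. Put
\[
r_i'(s,a,t)=t+g_i(r_i(s,a)-t),\qquad h_i(\nu,t)=\E_\nu\, r_i'(s,a,t),\qquad \rho_i(\nu)=\max_{t\in[0,1]}h_i(\nu,t).
\]
After normalizing the rewards and dropping the factor $1/(1-\gamma)$, the problem of \cite{lee} is
\begin{equation}\label{eq:P}
P^*=\sup\{\rho_0(\nu):\nu\in\cR,\ \rho_i(\nu)\ge c_i\text{ for all }i\in[m]\}.
\end{equation}
We assume throughout that it is feasible. A mixture $\nu$ is an \emph{$\epsilon$-solution} if $\rho_0(\nu)\ge P^*-\epsilon$ and $\rho_i(\nu)\ge c_i-\epsilon$ for all $i\in[m]$. Each $\rho_i$ is convex in $\nu$, so \eqref{eq:P} maximizes a convex function over a set that need not be convex.

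\subsection{Partial and Full Lagrangian Relaxation}

The Lagrangian is $\cL(\nu,t,\lambda)=h_0(\nu,t_0)+\sum_{i=1}^m\lambda_i(h_i(\nu,t_i)-c_i)$. Lee et al.\ exchange the optimizations over $\nu$ and $\lambda$ under a constraint qualification, and ask whether full strong duality holds unconditionally.

\begin{prop}\label{prop:dual}
\textnormal{(a)} If the set $\{(h_i(\nu,t_i))_{i=0}^m:\nu\in\cR\}$ is closed for every $t$, then $P^*=\sup_t\inf_{\lambda\ge0}\sup_\nu\cL$, with no constraint qualification.

\textnormal{(b)} For every strict utility $g_1$ there is a strictly feasible instance with one state, two actions and one constraint in which $P^*<\inf_{\lambda\ge0}\sup_{t,\nu}\cL$.
\end{prop}

The proof is in Appendix~\ref{app:dual}. By part (b), the thresholds cannot be moved inside the minimization over multipliers. Our algorithm searches over them in an outer loop.

\subsection{Algorithm and Analysis}

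\begin{assumption}[Approximate Solver]\label{as:solver}
Given a reward $r$ with values in an interval of length $B$, the solver returns $\pi\in\Pi$ with $\E_{\nu^\pi}r\ge\sup_{\nu\in\cR}\E_\nu r-\delta$.
\end{assumption}

This assumption concerns values. Lee et al.\ assume accurate gradients instead, and justify that by value accuracy together with a \L ojasiewicz inequality and a Lipschitz condition \cite[Appendix A.5]{lee}. We return to their assumptions in Section~\ref{sec:stat}.

To enforce a constraint, we only need thresholds that certify its particular level.

\begin{definition}[Threshold Covers]
A set $\cG\subset[0,1]$ is a \emph{$(c,\epsilon)$-cover} for $g$ if, for every $[0,1]$-valued $X$ with $\rho(X)\ge c$, some $t\in\cG$ satisfies $h(X,t)\ge c-\epsilon$. Let $N_g(c,\epsilon)$ be the least size of such a set, and define
\[
\cN(\epsilon)=\max_{c_0\in[0,1]}\ \prod_{i=0}^mN_{g_i}(c_i,\epsilon).
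\]
\end{definition}

Section~\ref{sec:examples} gives explicit covers and shows that $N_g(c,\epsilon)\le\lceil1/\epsilon\rceil$. For fixed thresholds we use the following form of the accuracy certificates of \cite{nor}.

\begin{lemma}\label{lem:cut}
Let $Z$ be a compact convex set of dimension $d$, let $0<\xi\le V$, and put $J=\lfloor3d\log(V/\xi)\rfloor+1$. There is a rule that chooses $z^1,\dots,z^J\in Z$, receiving an arbitrary vector $v^j$ after each choice, with the following property. If $|\langle v^j,z-z'\rangle|\le V$ for all $j$ and all $z,z'\in Z$, then some probability vector $\alpha$ satisfies
\[
\max_{z\in Z}\sum_{j=1}^J\alpha_j\langle v^j,z^j-z\rangle\le\xi .
\]
\end{lemma}

\begin{algorithm}[t]
\caption{Threshold Search with Cutting Planes}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} accuracy $\epsilon$, solver tolerance $\delta$, batch size $n_0$. Set $\xi=\epsilon/4$.
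\Procedure{Test}{$c_0$}
\State Let $\cG_i$ be a smallest $(c_i,\epsilon)$-cover for $g_i$, for $i=0,\dots,m$.
\For{each $t\in\cG_0\times\dots\times\cG_m$}
\For{$j=1,\dots,J$}
\State Choose $w^j$ in the probability simplex of $\R^{m+1}$ by Lemma~\ref{lem:cut}, with $V=2B$.
\State Call the solver on the reward $\sum_iw_i^j\,r_i'(\cdot,\cdot,t_i)$ to obtain $\pi^j$.
\State For each $i$, let $v_i^j$ be the average of $r_i'(s,a,t_i)-c_i$ over $n_0$ samples from $\nu^{\pi^j}$.
\EndFor
\State Maximize $\min_i\sum_j\alpha_jv_i^j$ over probability vectors $\alpha$.
\State If the value is at least $-(\epsilon+\delta+2\xi)$, \textbf{accept} and return the mixture with weights $\alpha$.
\EndFor
\State \textbf{Reject.}
\EndProcedure
\State Run \textsc{Test}$(0)$. Then bisect $[0,1]$ until its length is at most $\xi$, keeping the upper half if \textsc{Test} accepts the midpoint and the lower half otherwise.
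\State \textbf{Return} the last accepted mixture.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global Optimality]\label{thm:main}
Let Assumption~\ref{as:solver} hold, and let $\epsilon,\zeta\in(0,1)$. Algorithm~\ref{alg:main} makes at most
\[
Q=\cO\big((m+1)\,\cN(\epsilon)\log^2(2B/\epsilon)\big)
\]
solver calls. With $n_0=\cO(B^2\epsilon^{-2}\log(2(m+1)Q/\zeta))$ trajectories per call, it returns a $(2\epsilon+\delta)$-solution of \eqref{eq:P} with probability at least $1-\zeta$.
\end{theorem}

We prove the lemma and the theorem in Appendix~\ref{app:main}. The guarantee applies to the returned policy, and the solver error enters it additively. No bound on the multipliers is needed, and CVaR is handled without smoothing.

\subsection{Lower Bounds}

A \emph{black-box algorithm} knows the state and action sets, the rewards and the discount, but not the transitions. It may call the solver and observe complete trajectories of any policies, adaptively and with randomization. It has budgets of $Q$ calls and $T<\infty$ trajectories that, as in Theorem~\ref{thm:main}, do not depend on the MDP. Here $\Pi$ consists of all stationary policies. We fix arbitrary utilities and levels, an accuracy $\epsilon\in(0,1)$, and a discount $\gamma\ge1-\epsilon/(4B)$.

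\begin{theorem}[Solver Calls]\label{thm:calls}
Suppose that a black-box algorithm returns a $2\epsilon$-solution with probability at least $2/3$, for every feasible MDP and every exact solver. It may submit arbitrary bounded rewards $r(s,a)$. Then, whatever $T$ is,
\[
Q\ge\left\lfloor\frac{\cN(\epsilon)}{2H^k}\right\rfloor,\qquad H=e^3\big(1+2\log(1+B/\epsilon)\big).
\]
\end{theorem}

The accuracy and the argument of $\cN$ are the same as in Theorem~\ref{thm:main} with $\delta=0$. The proof, in Appendix~\ref{app:calls}, constructs $\cN(\epsilon)$ reward laws that each meet all the levels, although every average of more than $H^k$ of them fails to. We place these averages in an MDP together with one of the good laws. A linear objective can prefer only a few good laws to all the averages, so each call tests only a few candidates. This use of averages is related to the hiding sets of Kaibel and Weltge~\cite{kw}.

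\begin{theorem}[Trajectories]\label{thm:traj}
Let $g_0(u)=u$, and assume that $\epsilon'=288kB\epsilon\le1$ and $\cN(\epsilon')\ge2$. Consider a black-box algorithm whose submitted rewards are functions of $(r_0,\dots,r_m)$ with values in an interval of length $B$. Suppose that it returns a $3\epsilon$-solution with probability at least $2/3$, for every feasible MDP and every solver satisfying Assumption~\ref{as:solver} with $\delta=\epsilon$. Then, whatever $Q$ is,
\[
T=\Omega\big(\cN(\epsilon')/\epsilon^2\big),
\]
with an absolute constant.
\end{theorem}

Both Algorithm~\ref{alg:main} and the method of \cite{lee} submit only functions of the reward vector. The proof, in Appendix~\ref{app:traj}, constructs $\cN(\epsilon')$ instances that have different solutions but share one valid solver.

\subsection{Stationary Points}\label{sec:stat}

Theorem~\ref{thm:calls} shows that global solutions can be expensive when $k$ is large. We therefore also improve \cite[Theorem 3.12]{lee} under its own hypotheses. Only the thresholds indexed by $I$ affect $\cL$, so let $\cT=[0,1]^k$. For a compact convex set $\Lambda\subset\R_+^m$, put
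\[
f(t,\lambda)=-\sup_{\nu\in\cR}\cL(\nu,t,\lambda),\qquad \Phi(t)=\max_{\lambda\in\Lambda}f(t,\lambda),\qquad D=\operatorname{diam}(\cT\times\Lambda).
\]

\begin{assumption}[{\cite[Assumptions 3.6, 3.8 and 3.10]{lee}}]\label{as:lee}
The function $f$ is $\ell$-smooth on $\cT\times\Lambda$. Each trajectory of the policy returned at $(t,\lambda)$ gives an estimate of $\nabla f(t,\lambda)$. It is the sum of an unbiased estimate with variance at most $\sigma^2$, independent across trajectories, and an error of norm at most $\delta$.
\end{assumption}

Stationarity is measured by the Moreau envelope $M(x)=\min_{t\in\cT}\{\Phi(t)+\ell\|t-x\|^2\}$. Clipping $t$ to $\cT$ does not increase $\Phi$. Thus for $x\in\cT$, minimizing over all $t$, as in \cite{lee}, gives the same value and minimizer.

\begin{theorem}[Stationarity]\label{thm:stat}
Let Assumption~\ref{as:lee} hold and let $0<\epsilon\le\ell$. With probability at least $1-\zeta$, one can find $x\in\cT$ with $\|\nabla M(x)\|\le\sqrt{\epsilon^2+96\,\delta\ell D}$ using
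\[
\tO\Big((m+1)D^2(\ell/\epsilon)^{2-\frac4{k+4}}\Big)
\]
solver calls and $\tO(1+\sigma^2\ell^2D^2\epsilon^{-4})$ trajectories per call.
\end{theorem}

The term caused by $\delta$ has the same order as in \cite{lee}. The proof, in Appendix~\ref{app:stat}, solves the proximal subproblems of \cite{rafique} by Lemma~\ref{lem:cut} and starts from a grid search in the manner of Vavasis~\cite{vavasis}. There is no conflict with \cite{wu}, whose instances have a dimension that grows with $1/\epsilon$.

\section{Examples}\label{sec:examples}

We now compute the cost of specific risk measures. For a utility $g$ and a compact interval $W$, define
\[
\omega_W(y)=\max_{u\in W}\{2g(u)-g(u+y)-g(u-y)\},\qquad y_W(\epsilon)=\max\{y\in[0,1]:\omega_W(y)\le\epsilon\}.
\]
The function $\omega_W$ is continuous and nondecreasing for $y\ge0$, and it vanishes at zero.

\begin{theorem}[Size of Threshold Covers]\label{thm:cover}
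\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)},noitemsep]
\item For every $g$ and $c$, a uniform grid gives $N_g(c,\epsilon)\le\lceil1/\max\{\epsilon,y_{[-1,1]}(\epsilon)\}\rceil$.
\item If $g$ is the identity or is exponential, then $\{c\}$ is a cover, so $N_g(c,\epsilon)=1$.
\item Let $c\in(0,1)$, and let $g$ be strict and not equal to an exponential utility on $(-c,1-c)$. Let $W\subset(-c,1-c)$ be any compact interval with zero in its interior. Then, as $\epsilon\to0$,
\[
N_g(c,\epsilon)=\Omega\big(1/y_W(\epsilon)\big)\qquad\text{and}\qquad 1/y_W(\epsilon)=\Omega(\epsilon^{-1/2}).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cover}. For CVaR, $\omega_W(y)=y/\beta$. For $1<q\le2$, let the \emph{power} utility be $u-|u|^q/q$ for $u\le1$ and constant afterwards. The case $q=2$ gives the mean--variance criterion $\E X-\frac12\operatorname{Var}X$. Its derivative is $(q-1)$-H\"older and its second difference at zero is $2y^q/q$, so $\omega_W(y)=\Theta(y^q)$. Theorems~\ref{thm:main}, \ref{thm:calls} and \ref{thm:traj} now give the following.

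\begin{corollary}
Fix $m$, levels in $(0,1)$, and utilities from the table below. Let $\chi$ be the sum of their exponents.
\begin{center}\upshape
\begin{tabular}{@{}lccccc@{}}
\toprule
Risk measure & Mean & Entropic & Mean--variance & Power $q$ & CVaR\\
\midrule
Exponent & $0$ & $0$ & $1/2$ & $1/q$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In the model of Theorem~\ref{thm:calls}, the optimal number of calls is $\widetilde\Theta(\epsilon^{-\chi})$. If the objective is the mean and $\chi>0$, then in the model of Theorem~\ref{thm:traj} the optimal number of trajectories is $\widetilde\Theta(\epsilon^{-\chi-2})$. Algorithm~\ref{alg:main} attains both.
\end{corollary}

The experiments of \cite{lee} maximize expected reward under one CVaR constraint. For that problem a global solution takes $\widetilde\Theta(\epsilon^{-1})$ calls and $\widetilde\Theta(\epsilon^{-3})$ trajectories.

\section{Conclusion}

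OCE-constrained RL can be solved globally with an inexact risk-neutral solver and no regularity of the dual function. The number of calls this requires is a product of one-dimensional covering numbers, one for each risk term. The choice of risk measure therefore sets the exponent of the cost.

\paragraph{Limitations}
Our bounds on calls match for fixed $m$, and the logarithmic gap between them grows with $k$. The lower bounds use a discount close to one. The trajectory lower bound is proved only for a mean objective, an inexact solver, and submitted rewards that are functions of the reward vector. As in \cite{lee}, we do not count work done inside the solver. We do not claim that Theorem~\ref{thm:stat} is optimal, and we report no experiments.

\appendix
\section{Supporting Proofs}

We use the minimax theorem \cite{sion} in this form: supremum and infimum can be exchanged for a function that is affine in each argument on a product of two finite-dimensional convex sets, one of which is compact.

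\subsection{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

(a) Each $\rho_i$ is attained at its own threshold, so $P^*=\sup_t\sup_\nu\inf_{\lambda\ge0}\cL$. For fixed $t$, the Lagrangian is affine in $\lambda$ and in the vector $(h_i(\nu,t_i))_i$. This vector ranges over a compact convex set, so the minimax theorem applies.

(b) Let the two actions give $(r_0,r_1)=(1,0)$ and $(0,1)$. Take $g_0(u)=u$ and $c_1=1/2$. If the first action has probability $p$, the objective equals $p$. The policy $p=0$ has $\rho_1=1$ and is strictly feasible. Strictness gives $\rho_1<\E r_1=1-p$ for $0<p<1$, and $\rho_1=0$ at $p=1$. The feasible set is thus a compact subset of $[0,1/2)$, and $P^*<1/2$. For CVaR, $P^*=\beta/2$. On the other hand, the two deterministic policies show that $\sup_{t,\nu}\cL\ge\max\{\lambda/2,1-\lambda/2\}\ge1/2$ for every $\lambda\ge0$. \qed

\subsection{Proof of the Main Theorem}\label{app:main}

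\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Work in the affine hull of $Z$. Put $Z_1=Z$ and let $z^j$ be the centroid of $Z_j$. If $\langle v^j,\cdot\rangle$ is constant on $Z$, giving all weight to $j$ proves the claim, and the remaining points are arbitrary. Otherwise set $Z_{j+1}=\{z\in Z_j:\langle v^j,z^j-z\rangle\ge0\}$.

A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \cite{grunbaum}. Since $1-1/e<e^{-1/3}$, we get $\operatorname{vol}Z_{J+1}<(\xi/V)^d\operatorname{vol}Z$. If some $z\in Z$ had $\langle v^j,z^j-z\rangle\ge\xi$ for all $j$, then $Z_{J+1}$ would contain $z+(\xi/V)(Z-z)$, whose volume is too large. Hence $\max_z\min_j\langle v^j,z^j-z\rangle\le\xi$, and the minimax theorem gives $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $1+\lceil\log_2(1/\xi)\rceil$ tests, and each makes at most $J\cN(\epsilon)$ calls. This gives $Q$. Apply Hoeffding's inequality conditionally on each returned policy, and take a union bound. With probability at least $1-\zeta$, every $v_i^j$ is within $\xi$ of $h_i(\nu^{\pi^j},t_i)-c_i$. Assume this event.

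Suppose that some feasible $\nu$ has $\rho_0(\nu)\ge c_0$. By the definition of a cover, some $t$ in the product of covers satisfies $h_i(\nu,t_i)\ge c_i-\epsilon$ for $i=0,\dots,m$. At this $t$, Assumption~\ref{as:solver} gives $\langle v^j,w^j\rangle\ge-\epsilon-\delta-\xi$ for every $j$. By Lemma~\ref{lem:cut}, some $\alpha$ satisfies
\[
\min_i\sum_j\alpha_jv_i^j\ \ge\ \sum_j\alpha_j\langle v^j,w^j\rangle-\xi\ \ge\ -\epsilon-\delta-2\xi .
\]
Thus the test accepts. In particular, \textsc{Test}$(0)$ accepts, and every rejected level is at least $P^*$. Since $P^*\le1$, the last accepted level satisfies $c_0\ge P^*-\xi$.

Each $h_i(\cdot,t_i)$ is affine. The mixture $\bar\nu$ accepted at that level therefore satisfies
\[
\rho_i(\bar\nu)\ge h_i(\bar\nu,t_i)\ge c_i-\epsilon-\delta-3\xi\qquad(i=0,\dots,m).
\]
As $4\xi=\epsilon$, it is a $(2\epsilon+\delta)$-solution.
\end{proof}

\subsection{A Packing Lemma}

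\begin{lemma}\label{lem:pack}
Let $c\in[0,1]$, $\epsilon\in(0,1]$ and $N=N_g(c,\epsilon)$. There are $[0,1]$-valued variables $X_1,\dots,X_N$ with $\rho(X_j)=c$ whose deficits $d_j(t)=c-h(X_j,t)\ge0$ have two properties.
\begin{enumerate}[label=\textnormal{(\roman*)},noitemsep]
\item The intervals $L_j=\{t\in[0,1]:d_j(t)\le\epsilon\}$ are pairwise disjoint.
\item For every $t\in[0,1]$, $\ \sum_je^{-d_j(t)/\epsilon}\le1+2\log(1+B/\epsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $X$ with $\rho(X)\ge c$, the set $\{t\in[0,1]:h(X,t)\ge c-\epsilon\}$ is a nonempty compact interval. A cover is a set that meets all these intervals. Suppose that no $N$ of them are pairwise disjoint. Then $N-1$ points meet any finite subfamily: repeatedly choose the smallest right endpoint among the intervals not yet met. By compactness of $[0,1]^{N-1}$, some $N-1$ points meet the whole family, a contradiction.

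We thus have $N$ variables with disjoint intervals. By continuity, we can multiply each by a factor in $[0,1]$ so that its OCE equals $c$. This does not increase $h$, so the intervals remain disjoint. This proves (i).

The function $d_j$ is convex, is $B$-Lipschitz on $[0,1]$, and vanishes somewhere in $L_j$. The length $l_j$ of $L_j$ is therefore at least $\epsilon/B$. If $t$ is at distance $x_j>0$ from $L_j$, then $d_j=\epsilon$ at the nearest endpoint, and convexity gives $d_j(t)\ge\epsilon(1+x_j/l_j)$. Using $e^{1+y}\ge2+y$,
\[
e^{-d_j(t)/\epsilon}\le\frac{l_j}{x_j+2l_j}\le\int_{L_j}\frac{du}{|u-t|+\epsilon/B}.
\]
By (i), these integrals sum to at most $2\log(1+B/\epsilon)$. At most one interval contains $t$, and its term is at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:calls}}\label{app:calls}

Let $n=\cN(\epsilon)$ and let $c_0$ attain the maximum in its definition. We may assume $n\ge2H^k$. Put $K=\lfloor H^k\rfloor+1\le n$.

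\paragraph{Candidates}
Apply Lemma~\ref{lem:pack} to $(g_i,c_i)$ for each $i\in I$. A \emph{candidate} chooses one of the resulting variables for each $i\in I$. The identity utility has covering number one, so there are $n$ candidates. For candidate $j$, let $\mu_j$ be the law on $[0,1]^{m+1}$ whose coordinates in $I$ are independent copies of the chosen variables and whose other coordinates are the constants $c_i$. Write $d_{ij}$ for the deficit in coordinate $i\in I$.

For any set $S$ of $K$ candidates and any $t\in[0,1]^{m+1}$, Jensen's inequality and Lemma~\ref{lem:pack}(ii) give
\[
\exp\Big(-\frac1{K\epsilon}\sum_{j\in S}\sum_{i\in I}d_{ij}(t_i)\Big)\le\frac1K\sum_{j=1}^n\prod_{i\in I}e^{-d_{ij}(t_i)/\epsilon}\le\frac{(H/e^3)^k}{K}<e^{-3k}.
\]
Consequently,
\begin{equation}\label{eq:avg}
\frac1K\sum_{j\in S}\sum_{i\in I}d_{ij}(t_i)>3k\epsilon .
\end{equation}

\paragraph{Instances}
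The states are an initial state, the $n$ candidates, and absorbing states $x\in[0,1]^{m+1}$. There are $A$ actions, and only the first action taken affects the transitions. Candidate $j$ moves to $x\sim\mu_j$. We set $r_i=x_i$ at an absorbing state $x$, and $r_i=1$ elsewhere. The first two steps have occupancy $1-\gamma^2\le\epsilon/(2B)$. Relative to the law of the absorbing state, they raise each $h_i$ by an amount in $[0,\epsilon/2]$.

In the \emph{null} MDP, each action independently receives a uniformly random $K$-subset of $[n]$, called its \emph{type}. The action moves to a uniformly random member of its type. In the \emph{planted} MDP, we also draw $(a^*,j^*)$ uniformly from $[A]\times[n]$ and let $a^*$ move to $j^*$ with probability one. Playing $a^*$ shows that the planted MDP is feasible and has $P^*\ge c_0$.

Consider a mixture $\nu$ that first plays $a^*$ with probability at most $\epsilon/(2B)$. Planting changes each $h_i(\nu,t_i)$ by at most $\epsilon/2$. By \eqref{eq:avg}, $\sum_{i\in I}(c_i-h_i(\nu,t_i))>2k\epsilon$ for every $t$. Choosing maximizing thresholds gives $\rho_i(\nu)<c_i-2\epsilon$ for some $i$. A $2\epsilon$-solution must therefore first play $a^*$ with probability greater than $\epsilon/(2B)$.

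\paragraph{Solvers}
For a submitted reward, the optimal value of starting with action $a$ has the form $u(a)+\E[\varphi(j)\mid a]$. The functions $u$ and $\varphi$, and the optimal later actions, depend only on the submitted reward. The null solver returns the optimal first action of least index. The planted solver returns the null solver's answer whenever it is optimal in the planted MDP, and any optimal action otherwise. Both solvers are exact.

\paragraph{Coupling}
Condition on the algorithm's internal randomness. Include in it the randomness used to draw its actions and to simulate the known transitions out of the candidates. Each response is then an element of $[A]$ or $[n]$. Hence at most $(Q+T+1)(A+n)^{Q+T}$ rewards can ever be submitted, and this list does not depend on the types.

For each reward on the list, call the $\lceil\sqrt A\rceil$ actions with the largest $u$ \emph{leading}, breaking ties by index. The number of types does not depend on $A$, so the probability that the leading actions miss a type is exponentially small in $\sqrt A$. With probability $1-o(1)$ as $A\to\infty$, the leading actions of every reward on the list therefore include every type. Assume this event.

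Run the algorithm on the null MDP, enforcing its budgets. This run is independent of $(a^*,j^*)$. Consider two events.
\begin{enumerate}[label=(E\arabic*),noitemsep]
\item The action $a^*$ is the first action of a trajectory, or is returned by a call, or is leading in a call, or has probability greater than $\epsilon/(2B)$ in the output.
\item In some call, $\varphi(j^*)$ exceeds the average of the $K$ largest values of $\varphi$.
\end{enumerate}
Event (E1) has probability at most $(T+Q+Q\lceil\sqrt A\rceil+2B/\epsilon)/A=o(1)$. Fewer than $K$ values exceed the average of the $K$ largest, so (E2) has probability at most $QH^k/n$.

Suppose that neither event occurs. In each call, some leading action $a'\ne a^*$ has as its type the indices of the $K$ largest values of $\varphi$. Then $u(a')\ge u(a^*)$ and $\E[\varphi(j)\mid a']\ge\varphi(j^*)$. So the null answer, which is not $a^*$, remains optimal after planting. No trajectory starts with $a^*$, so the trajectories can be coupled to agree as well. The two runs then have the same output, which is not a $2\epsilon$-solution of the planted MDP.

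Averaging over planted MDPs gives $2/3\le QH^k/n+o(1)$. Let $A\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:traj}}\label{app:traj}

Put $\xi=12\epsilon$ and $\kappa=36B\epsilon$, so that $\epsilon'=8k\kappa$ and $\kappa+\xi\le1/6$. Construct $n=\cN(\epsilon')$ candidates as in Appendix~\ref{app:calls}, at accuracy $\epsilon'$ and for the coordinates $1,\dots,m$ only.

\paragraph{Instances}
An action is a pair $(p,b)$, where $p$ is a probability vector on $[n]$ and $|b_j|\le\kappa p_j(1-p_j)$ for all $j$. The action set is compact and convex. At the initial state all rewards equal one. The environment then draws $j\sim p$ and moves to an absorbing state with reward vector $(x_0,\dots,x_m)$. Given $j$, we draw $(x_1,\dots,x_m)\sim\mu_j$ and, independently, $x_0\in\{0,1\}$. In instance $j^*\in\{0,1,\dots,n\}$,
\[
\Pr(x_0=1\mid j)=\frac12+\frac{b_j}{p_j}+\xi\,\mathbf 1\{j=j^*\}\ \in\ \Big[\frac13,\frac23\Big].
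\]
Instance $0$ is the null instance. For $j^*\ge1$, the action concentrated on $j^*$ is feasible, so $P^*\ge1-\gamma+\gamma(\frac12+\xi)$.

\paragraph{One Solver for All Instances}
Fix a submitted reward. Its mean at the absorbing state, given $j$ and $x_0$, can be written as $\varphi_j+\psi_j(x_0-\frac12)$ with $|\psi_j|\le B$. Up to an additive constant and the factor $\gamma$, the value of $(p,b)$ in instance $j^*\ge1$ is
\[
\sum_j(\varphi_jp_j+\psi_jb_j)+\xi\psi_{j^*}p_{j^*}.
\]
Let the solver return a fixed action $(p^0,b^0)$ that is optimal in the null instance. Then $p^0$ maximizes the concave quadratic $F(p)=\sum_j(\varphi_jp_j+\kappa|\psi_j|p_j(1-p_j))$ over the simplex. With $y=p_{j^*}-p^0_{j^*}$, first-order optimality gives $F(p)\le F(p^0)-\kappa|\psi_{j^*}|y^2$. In instance $j^*$, any action therefore improves on $(p^0,b^0)$ by at most
\[
|\psi_{j^*}|\max_{y\in\R}\,(\xi|y|-\kappa y^2)\le\frac{B\xi^2}{4\kappa}=\epsilon .
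\]
This solver has tolerance $\epsilon$ in every instance, and its answers do not depend on $j^*$.

\paragraph{A Solution Identifies the Instance}
Let $(p,b)$ be the mean first action of a $3\epsilon$-solution in instance $j^*\ge1$. It belongs to the action set by convexity. Let $t$ be maximizing thresholds for this solution. The initial step raises each $h_i$ by at most $\epsilon$, so $\sum_jp_j\sum_{i\in I}d_{ij}(t_i)\le4k\epsilon$. By Lemma~\ref{lem:pack}(i), at most one candidate has $d_{ij}(t_i)\le\epsilon'$ for all $i\in I$. Hence $1-\max_jp_j\le4k\epsilon/\epsilon'=\epsilon/(2\kappa)$, and
\[
\sum_jb_j\le\kappa(1-\|p\|^2)\le2\kappa(1-\max_jp_j)\le\epsilon .
\]
Near-optimality and $\gamma\ge3/4$ give $\sum_jb_j+\xi p_{j^*}\ge\xi-4\epsilon$. Thus $p_{j^*}\ge7/12$.

\paragraph{Counting Trajectories}
We finish with the standard averaging argument for bandits \cite{auer}. Reveal the index $j$ in each trajectory, which can only help the algorithm. Let $\mathbb P_j$ be the law of the run in instance $j$, and let $T_j$ count the trajectories that reveal $j$. Two Bernoulli laws with means in $[1/3,2/3]$ that differ by $\xi$ have relative entropy at most $6\xi^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le6\xi^2\,\E_0T_j$. The events $\{p_j>1/2\}$ for the output are disjoint. Pinsker's and Jensen's inequalities now give
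\[
\frac23\le\frac1n\sum_{j=1}^n\mathbb P_j(p_j>1/2)\le\frac1n+\sqrt{\frac{3\xi^2T}{n}} .
\]
Since $n\ge2$, we obtain $T\ge n/(108\,\xi^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

Put $\xi=\epsilon^2/(64\ell)$ and $\eta=2\xi+3\delta D$. The function $\Phi$ is $\ell$-weakly convex on $\cT$. The minimizer $\hat x$ defining $M(x)$ is therefore unique, and $\nabla M(x)=2\ell(x-\hat x)$ \cite[Lemma 2.2]{dd}.

\paragraph{Gradients}
By Chebyshev's inequality, the mean of $1+\lceil36\sigma^2D^2/\xi^2\rceil$ estimates is within $r=\delta+\xi/(3D)$ of $\nabla f$ with probability at least $3/4$. Following \cite{ny}, form logarithmically many such means at each call, and choose the one at the center of the smallest ball that contains a majority. With probability at least $1-\zeta$, at every call a majority is within $r$ of $\nabla f$. The chosen ball then has radius at most $2r$ and contains a member of that majority. Its center has error at most $3r=3\delta+\xi/D$. Assume this event.

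\paragraph{Proximal Steps}
For $x\in\cT$, the function $F(t,\lambda)=f(t,\lambda)+\ell\|t-x\|^2$ is $\ell$-strongly convex in $t$ and concave in $\lambda$. Apply Lemma~\ref{lem:cut} on $\cT\times\Lambda$ to the estimates of $(\nabla_tF,-\nabla_\lambda F)$, and let $\bar z=(\bar t,\bar\lambda)=\sum_j\alpha_jz^j$. This takes $\tO(m+1)$ calls. Convexity and concavity give
\[
\max_\lambda F(\bar t,\lambda)-\min_tF(t,\bar\lambda)\le\xi+(3\delta+\xi/D)D=\eta .
\]
Both $M(x)$ and $F(\bar z)$ lie between the two terms on the left. Together with strong convexity, this yields
\begin{equation}\label{eq:prox}
|F(\bar z)-M(x)|\le\eta,\qquad \Phi(\bar t)+\ell\|\bar t-x\|^2\le M(x)+\eta,\qquad \ell\|\bar t-\hat x\|^2\le2\eta .
\end{equation}
If $\ell\|\bar t-x\|^2\le2\eta$, return $x$. In that case $\|\nabla M(x)\|^2\le32\ell\eta=\epsilon^2+96\,\delta\ell D$. Otherwise move to $\bar t$. By \eqref{eq:prox}, $M(\bar t)\le\Phi(\bar t)\le M(x)-\eta$.

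\paragraph{Starting Point}
Let $G=\lfloor(\ell/\epsilon)^{2/(k+4)}\rfloor$, divide $\cT$ into $G^k$ equal cubes, and fix $z_0\in\cT\times\Lambda$. At each center $x$, compute $\bar z$ as above. Estimate $f(\bar z)-f(z_0)$ by a Riemann sum of estimated gradients at $G^2$ equally spaced points of the segment from $z_0$ to $\bar z$. The error is at most $\ell D^2/G^2+\eta$. By \eqref{eq:prox}, we then know $M(x)-f(z_0)$ within $\ell D^2/G^2+2\eta$.

The center nearest to a minimizer of $\Phi$ has $M(x)\le\min\Phi+\ell D^2/G^2$. The center with the smallest estimate therefore has $M(x)\le\min\Phi+3\ell D^2/G^2+4\eta$. Start there. Since $M\ge\min\Phi$, the method stops within $5+3\ell D^2/(G^2\eta)$ proximal steps. The total number of calls is
\[
\tO\Big((m+1)\Big(G^{k+2}+\frac{\ell^2D^2}{G^2\epsilon^2}\Big)\Big).
\]
The choice of $G$ and the bound $D\ge1$ give the claim. \qed

\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

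(a) Let $t^*\in[0,1]$ maximize $h=h(X,\cdot)$, and let $y\ge0$. Since $g$ is nondecreasing, $h(t^*)-h(t^*-y)\le y$. Since $h(t^*)\ge h(t^*+y)$, we also have
\[
h(t^*)-h(t^*-y)\le2h(t^*)-h(t^*-y)-h(t^*+y)\le\omega_{[-1,1]}(y).
\]
Rounding $t^*$ down to a grid of spacing $\max\{\epsilon,y_{[-1,1]}(\epsilon)\}$ thus loses at most $\epsilon$.

(b) For the identity, $h(X,t)=\E X$. For an exponential utility, $\rho(X)=-\theta^{-1}\log\E e^{-\theta X}$, so $\rho(X)\ge c$ is equivalent to $h(X,c)\ge c$.

(c) Let $g'$ be the average of the two one-sided derivatives, and put $\psi=g'-1$. By strictness and concavity, $\psi>0$ on $(-\infty,0)$ and $\psi<0$ on $(0,\infty)$. Fix $b>0$ with $[-b,b]\subset W$.

For $0<y\le b/2$, add the second differences at the multiples of $y$ in $[-b,b]$. There are at most $3b/y$ terms, and their sum telescopes to at least $y(g'(-b/2)-g'(b/2))$. Hence $\omega_W(y)=\Omega(y^2)$, which proves the second claim. From now on let $y=y_W(\epsilon)$. For small $\epsilon$, we have $\omega_W(y)=\epsilon$, $y\le b/2$ and $W+[-y,y]\subset[-1,1]$.

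For a bounded variable $U$, define
\[
\Delta_U(z)=\E[g(U)-g(U-z)]-z .
\]
This function is convex in $z$, vanishes at zero, and is affine in the law of $U$. By concavity of $g$, it is nonnegative if $U=0$ or if $\E\psi(U)=0$. We construct one variable that moves the useful thresholds and another that confines them.

\paragraph{Moving the Threshold}
There is a two-point variable $U_1$ in $(-c,1-c)$ with $\E\psi(U_1)=0$ and $\E g(U_1)\ne0$. Otherwise $g(u)/\psi(u)=g(u')/\psi(u')$ for all $u<0<u'$ in that interval. The common ratio is negative, say $-1/\theta$. Then $g'=1-\theta g$ almost everywhere on the interval. Since $g$ is locally Lipschitz and $g(0)=0$, it is exponential there, contrary to the hypothesis.

\paragraph{Confining the Threshold}
Let $u_y\in W$ attain $\omega_W(y)$, and put $\psi_y(u)=(g(u+y)-g(u-y))/(2y)-1$. Then
\[
|\psi_y(u_y)|\le B,\qquad \psi_y(-b)\ge\psi(-b/2)>0,\qquad \psi_y(b)\le\psi(b/2)<0 .
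\]
Mixing $u_y$ with one of $\pm b$ gives a variable $U_2$ with $\E\psi_y(U_2)=0$. The weight of $u_y$ is at least some $\kappa>0$ that does not depend on $\epsilon$. The condition $\E\psi_y(U_2)=0$ says that $\Delta_{U_2}(y)=\Delta_{U_2}(-y)$. The sum of these two values is an expected second difference, so it is at least $\kappa\epsilon$. Thus $\Delta_{U_2}(\pm y)\ge\kappa\epsilon/2$.

\paragraph{Counting Thresholds}
Let $a\in(0,1/2]$ and $p\in[0,a]$. Let $U$ be the mixture of $0$, $U_1$ and $U_2$ with weights $1-a-p$, $p$ and $a$. Put $t_p=c-\E g(U)$ and $X_p=U+t_p$. The variable $U$ lies in a fixed compact subset of $(-c,1-c)$, and $|t_p-c|\le2aB$. We can therefore choose $a$, independently of $\epsilon$, so that $X_p\in[0,1]$ for all $p$.

We have $h(X_p,t_p+z)=c-\Delta_U(z)$, so $\rho(X_p)\ge c$. Since $\Delta_U(\pm y)\ge a\kappa\epsilon/2$, convexity gives $\Delta_U(z)>\epsilon$ whenever $|z|>2y/(a\kappa)$. A cover must thus have a point within $2y/(a\kappa)$ of every $t_p$. The values $t_p$ fill an interval of length $a|\E g(U_1)|$, so
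\[
N_g(c,\epsilon)\ge\frac{a^2\kappa\,|\E g(U_1)|}{4\,y_W(\epsilon)} .
\]
This proves the first claim. \qed

\end{document}
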